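\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill $\boxtimes$\par\medskip}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bc}{\mathbf c}
\newcommand{\bt}{\mathbf t}

\title{Coalition Interchangeability in Cellular Games Is Undecidable Beyond the Nearest-Neighbor Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two coalitions are interchangeable if their strategies in any two pure Nash equilibria can be found together in a third one. This relation is known to have a short complete axiomatization for coalitions in arbitrary games, and another for single players in cellular games on a line. We show that nothing of the kind exists for finite coalitions in cellular games of dimension at least two, or on a line where pay-offs may depend on second neighbors. In each of these settings, the properties common to all games with finitely many strategies are not recursively enumerable, and the properties common to all games are undecidable. The case of coalitions on the nearest-neighbor line remains open.
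\end{abstract}

\section{Introduction}

\paragraph{Cellular Games.}

In a cellular game, identical players occupy the points of a lattice, and the pay-off of each player depends only on the strategies used near her. Harjes and Naumov~\cite{hn13} introduced such games for a line of players, each interacting with two neighbors. We consider games of {\em dimension} $d$ and {\em range} $r$. The players are the points of $\Z^d$, and a pay-off depends on the players at $\ell_1$-distance at most $r$. The original model is the case $d=r=1$.

For an example with $d=r=1$, let the strategies be the elements of $\Z_2$, and reward a player for choosing the sum of the strategies of her neighbors. This game has four equilibria: the zero profile and the three shifts of $\dots011011\dots$. Throughout the paper, all equilibria are pure.

\paragraph{Interchangeability.}

Disjoint sets of players $A$ and $B$ are {\em interchangeable}, written $A\parallel B$, if for any two equilibria there is a third that agrees with the first on $A$ and with the second on $B$. The notion is due to Nash~\cite{n51}. In our example, any two of the players $0,1,2$ are interchangeable, but coalition $\{0,1\}$ is not interchangeable with $\{2\}$.

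Two completeness theorems for this relation are our starting point. Naumov and Nicholls~\cite{nn11} showed that, for coalitions in arbitrary games, it is axiomatized by the Geiger--Paz--Pearl axioms of independence~\cite{gpp91}. Naumov and Protzman~\cite{np14} showed that, for single players in cellular games with $d=r=1$, it is axiomatized by reflexivity, homogeneity, and symmetry. They proposed axiomatizing properties of equilibria in two-dimensional and circular games as the next step.

None of their three axioms mentions who is adjacent to whom. Coalitions, on the other hand, do detect adjacency. For instance, for $d=r=1$ the formula
$$\{0,1\}\parallel\{5\}\to\{-7,0,1\}\parallel\{5\}$$
holds in every game, because two equilibria that agree on players $0$ and $1$ can be cut there and spliced together. So it is the language of coalitions in which one can ask what local interaction implies about equilibria. One might expect the answer to consist of the Geiger--Paz--Pearl axioms, homogeneity, and a few splicing principles.

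Our main result (Theorem~\ref{main}) is that no such list can be given. For every $(d,r)\ne(1,1)$:
\begin{enumerate}
\item the properties of interchangeability of finite coalitions that hold in all games with finitely many strategies are not recursively enumerable, and so have no recursive axiomatization;
\item the properties that hold in all games are undecidable;
\item these two sets of properties are different;
\item there is no computable bound on the number of strategies in a smallest finite counterexample.
\end{enumerate}
This covers the plane with four neighbors. It also covers the line of range two, where the proof uses only statements $A\parallel B$ with at most eleven players each. The first item extends to tori and to circles of range at least two, provided that their size is part of the input (Theorem~\ref{torus}). We do not settle the case $d=r=1$, and we make no claim about the language of single players.

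\paragraph{Conditional Independence.}

The closest undecidability theorems concern {\em conditional} statements. Herrmann~\cite{h95} proved that implication is undecidable for embedded multivalued dependencies in databases. Li~\cite{l23} and K\"uhne and Yashfe~\cite{ky22} proved the same for probabilistic conditional independence. Like them, we reduce from a word problem. In particular, we borrow from the Dowling geometries used in~\cite{ky22} the idea of writing a group presentation on the edges of a triangle.

In those papers a premise may condition on any set of variables. Our language has no conditional statements and no functional dependencies. The only conditional information comes from a fixed lattice, and on the line of range two it passes through sets of just four players. Moreover, a premise that holds at one place of a cellular game holds at all places. A fixed geometry does not by itself lead to undecidability: More and Naumov~\cite{mn11} completely axiomatized mutual independence of secrets over a network.

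Our proof has two new ingredients. The first is a cycle of three unconditional statements that forces many different coalitions to determine the same hidden quantity. This turns out to be enough to extract a group from a game. The second is a layout of the players for which all unintended shifts of the premises are harmless. In building the counterexamples we reuse three devices of~\cite{np14}: additive splitting of a value between players, products of games, and matching pennies. Hiding a computation from a few observers by additive sharing is also the idea behind private circuits~\cite{isw03}.

Section~\ref{syntax} defines the language and its semantics. Section~\ref{encoding} assigns a formula to each group presentation. Section~\ref{soundness} extracts a group from any game in which the formula fails. Section~\ref{completeness} builds such a game from a group and proves the main theorems. Section~\ref{conclusion} lists what remains open.

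\section{Syntax and Semantics}\label{syntax}

Fix integers $d,r\ge1$. A {\em player} is a point of $\Z^d$, and a {\em coalition} is a finite set of players. The {\em window} of player $p$ is the set $\{q : \|q-p\|_1\le r\}$. In formulas, we use commas for unions and omit braces.

\begin{definition}
The formulas are built by implication from $\bot$ and from atoms $A\parallel B$, where $A$ and $B$ are disjoint coalitions.
\end{definition}

\begin{definition}
A cellular game $G=(S,u)$ consists of a set of strategies $S$ and a real function $u$ on assignments of strategies to the window of the origin. The pay-off of player $p$ under a profile $e\in S^{\Z^d}$ is $u(\langle e_{p+q}\rangle_{\|q\|_1\le r})$. The game is finite if $S$ is finite.
\end{definition}
We write $NE(G)$ for the set of profiles in which no player can increase her pay-off by changing her own strategy. It is convenient to define truth for arbitrary sets of profiles, in which the strategy set $S_p$ may depend on the player.

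\begin{definition}
For $X\subseteq\prod_p S_p$, let $X\vDash A\parallel B$ if for all $e,f\in X$ some member of $X$ agrees with $e$ on $A$ and with $f$ on $B$. Connectives have their classical meaning. We write $G\vDash\phi$ for $NE(G)\vDash\phi$.
\end{definition}

\begin{definition}
A set $X\subseteq\prod_p S_p$ is local if it contains every profile that agrees on each window with some member of $X$.
\end{definition}
The set $NE(G)$ is always local. We say that $W$ {\em separates} $U$ from $U'$ if the complement of $W$ can be divided into two parts, containing $U$ and $U'$ respectively, so that no window meets both parts.

\begin{lemma}[splicing]\label{splice}
If $W$ separates $U$ from $U'$ and equilibria $e,f$ agree on $W$, then some equilibrium agrees with $e$ on $U$ and with $f$ on $U'$.
\end{lemma}
\begin{proof}
Use $e$ on $W$ and on the first part, and $f$ on the second part. On each window the result agrees with $e$ or with $f$.
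\end{proof}

\section{Encoding}\label{encoding}

From now on, $(d,r)\ne(1,1)$.

\begin{definition}
A presentation $\Pi$ consists of a finite alphabet $\Gamma$ with two distinguished letters $1$ and $a$, and a set of relations $g_1g_2=g_3$ between letters that includes $1g=g$ and $g1=g$ for each $g\in\Gamma$. A solution of $\Pi$ in a group $H$ is a map $\rho:\Gamma\to H$ that satisfies the relations. It is nontrivial if $\rho(a)$ is not the identity.
\end{definition}
We define a formula $\psi_\Pi$ that fails in some game exactly when $\Pi$ has a nontrivial solution.

\subsection{Formula $\psi_\Pi$ on the line}

Let $d=1$ and $w=2r-1$. Thus, $w$ is odd and $w\ge3$. The {\em cut} at position $n$ is $C_n=\{n,\dots,n+w\}$. It separates the players on its left from those on its right. The windows are the sets $C_n\cup C_{n+1}$.

We single out some cuts, called {\em stations}. There are $m=3|\Gamma|+4$ {\em data stations}: a vertex station for each $i\in\{1,2,3\}$, an edge station for each $\epsilon=(i,j,g)$ with $1\le i<j\le3$ and $g\in\Gamma$, and one terminal station. They are placed, in any order, at positions $10w\cdot2^l$ for $0\le l<m$. Let $N=10w\cdot2^m$. Five more stations appear in the table below. Each station has a {\em front}, given by offsets from its position. The rest of its cut is its {\em back}.

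\begin{center}
\begin{tabular}{llll}
station & position & offsets of the front & names of the players\\ \hline
vertex $i$ & as above & $0,\ w$ & $x_i,\ y_i$\\
edge $\epsilon$ & as above & $0,\ 1,\ w$ & $x_\epsilon,\ c_\epsilon,\ y_\epsilon$\\
terminal & as above & $0$ & $t$\\
$K_1$ & $-1003N$ & $1,\ w$ &\\
$L$ & $-1000N$ & $0,\ w$ &\\
$K_2$ & $-10N$ & $0$ &\\
$R$ & $N$ & $0,\ w-1,\ w$ &\\
$K_3$ & $10^4N$ & $0,\ 1,\ 2$ &
\end{tabular}
\end{center}

The symbols $K_1,L,K_2,R,K_3$ also denote the fronts of these stations, and $K=K_1\cup K_2\cup K_3$. The back of the station with front $F$ is $\bar F$. For $\epsilon=(i,j,g)$ we also write $c^g_{ij}$ for $c_\epsilon$.

The {\em transfer atoms} are the following, where $P$ ranges over the fronts of all vertex and edge stations:
\begin{align}
P,t,R&\parallel K_1,K_2,\bar R,\tag{T1}\\
R,L&\parallel K_2,K_3,\bar L,\tag{T2}\\
L,P&\parallel K_1,K_2,\bar P.\tag{T3}
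\end{align}
The {\em data atoms} are the following, where $\epsilon=(i,j,g)$ ranges over all edges and $g_1g_2=g_3$ over all relations:
\begin{gather}
x_\epsilon,c_\epsilon,x_j\parallel y_\epsilon,y_j
\quad\mbox{and}\quad
x_\epsilon,x_i\parallel c_\epsilon,y_\epsilon,y_i,\tag{D1}\\
c_\epsilon\parallel x_i,y_i
\quad\mbox{and}\quad
c_\epsilon\parallel x_j,y_j,\tag{D2}\\
c^{g_1}_{12},c^{g_2}_{23},c^{g_3}_{13}\parallel y_3,\tag{D3}\\
t,x_1,y_2\parallel c^1_{12},\tag{D4}\\
K\parallel t,c^a_{12}.\tag{D5}
\end{gather}

\begin{definition}
The premises are the transfer atoms and the data atoms. The goal is the atom $K\parallel t,c^1_{12}$. Formula $\psi_\Pi$ says that the conjunction of the premises implies the goal.
\end{definition}
No atom of this formula has more than $2r+7$ players.

\subsection{Formula $\psi_\Pi$ in higher dimensions}

Let $d\ge2$ and $r\ge1$. Write $\langle i,j\rangle$ for the player $(ri,rj,0,\dots,0)$. Start with the formula for the line of range two, so that $w=3$, and change it in two ways.

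First, if a station is at position $p$ and $0\le q\le3$, replace player $p+q$ with the two players
$$\langle260p,2^{2q}\rangle\quad\mbox{and}\quad\langle260p,2^{2q+1}\rangle.$$
We keep the old names for the resulting coalitions.

Second, enlarge the cuts to closed walls. Let $\Lambda=10^8rN$. Let $I_p$ be the box of all players whose first coordinate is in $[-\Lambda,r(260p-1)]$ and whose other coordinates are in $[-\Lambda,\Lambda]$. The {\em wall} $W_p$ consists of the players outside $I_p$ at $\ell_\infty$-distance at most $2r$ from $I_p$. It contains the eight players of the station at $p$, and it separates the stations on the left of $p$ from those on the right. In the transfer atoms, the back $\bar F$ of the station at $p$ now means $W_p\setminus F$.

In every dimension, $\psi_\Pi$ is computable from $\Pi$.

\section{Soundness of the Encoding}\label{soundness}

In this section, $G=(S,u)$ is a game in which $\psi_\Pi$ fails, and $E=NE(G)$. Thus, $E$ satisfies all premises. The argument is the same in all dimensions. For a coalition $U$ and $e\in E$, let
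$$\kappa_U(e)=\{f|_K : f\in E \mbox{ and $f$ agrees with $e$ on $U$}\}.$$
This set is what coalition $U$ knows about the strategies of coalition $K$.

\begin{lemma}[transfer]\label{transfer}
There is a function $\kappa$ on $E$ such that $\kappa=\kappa_P=\kappa_{P,t}$ for the front $P$ of every vertex or edge station.
\end{lemma}
\begin{proof}
Each transfer atom has the form $M,F\parallel K',\bar F$, where $K'\subseteq K$ and $F\cup\bar F$ separates $M\cup K'$ from $K\setminus K'$. We claim that $\kappa_F(e)\subseteq\kappa_M(e)$.

Let $f\in E$ agree with $e$ on $F$. By the atom, some $f'\in E$ agrees with $e$ on $M\cup F$ and with $f$ on $K'\cup\bar F$. Then $f'$ and $f$ agree on $F\cup\bar F$. By Lemma~\ref{splice}, some equilibrium agrees with $f'$ on $M\cup K'$ and with $f$ on $K\setminus K'$. It agrees with $e$ on $M$ and with $f$ on $K$, which proves the claim.

Applying the claim to (T3), (T2), and (T1) gives
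$$\kappa_P(e)\subseteq\kappa_L(e)\subseteq\kappa_R(e)\subseteq\kappa_{P,t}(e)\subseteq\kappa_P(e),$$
where the last inclusion is trivial. Take $\kappa=\kappa_L$.
\end{proof}

By (D1), we have $x_i\parallel y_i$ for each vertex $i$. For $e,f\in E$, let $\lambda_i(e,f)$ be the value of $\kappa$ on any equilibrium that agrees with $e$ on $x_i$ and with $f$ on $y_i$. By Lemma~\ref{transfer}, this is well defined and depends only on $e|_{x_i}$ and $f|_{y_i}$.

Write $f\sim_if'$ if $\lambda_i(e,f)=\lambda_i(e,f')$ for all $e\in E$. Let $[f]_i$ be the class of $f$, and let $Y_i$ be the set of classes. Since $y_i$ consists of at most two players, $|Y_i|\le|S|^2$.

Because the goal fails, we can fix $o,o'\in E$ such that
\begin{equation}\label{failure}
\mbox{no equilibrium agrees with $o'$ on $K$ and with $o$ on $t,c^1_{12}$.}
\end{equation}
For an edge $\epsilon$, let $E_\epsilon$ be the set of equilibria that agree with $o$ on $c_\epsilon$.

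\begin{lemma}\label{bijection}
For each edge $\epsilon=(i,j,g)$ there is a bijection $\beta^g_{ij}:Y_j\to Y_i$ such that $\beta^g_{ij}([f]_j)=[f]_i$ for all $f\in E_\epsilon$.
\end{lemma}
\begin{proof}
Let $e,f\in E_\epsilon$. Apply the two atoms (D1) to $e$ and $f$, and call the resulting equilibria $f_1$ and $f_2$. Both agree with $e$ on $x_\epsilon$, with $o$ on $c_\epsilon$, and with $f$ on $y_\epsilon$. By Lemma~\ref{transfer},
$$\lambda_j(e,f)=\kappa(f_1)=\kappa(f_2)=\lambda_i(e,f).$$
By (D2), in the definitions of $\sim_i$ and $\sim_j$ it is enough to let $e$ range over $E_\epsilon$. Hence, the two relations coincide on $E_\epsilon$. Again by (D2), the set $E_\epsilon$ meets every class of each relation.
\end{proof}

\begin{lemma}\label{solution}
The map $\rho(g)=\beta^g_{13}(\beta^1_{13})^{-1}$ is a solution of $\Pi$ in the group of permutations of $Y_1$. If $\rho(a)$ is the identity, then $\beta^a_{12}=\beta^1_{12}$.
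\end{lemma}
\begin{proof}
Consider a relation $g_1g_2=g_3$. By (D3), every class in $Y_3$ contains an equilibrium that agrees with $o$ on $c^{g_1}_{12}$, $c^{g_2}_{23}$, and $c^{g_3}_{13}$. Thus, by Lemma~\ref{bijection},
$$\beta^{g_1}_{12}\beta^{g_2}_{23}=\beta^{g_3}_{13}.$$
The relations $g1=g$, $1g=g$, and $11=1$ give
$$\beta^g_{12}=\beta^g_{13}(\beta^1_{23})^{-1},\qquad
\beta^g_{23}=(\beta^1_{12})^{-1}\beta^g_{13},\qquad
\beta^1_{12}\beta^1_{23}=\beta^1_{13}.$$
Substituting, we get $\beta^{g_1}_{13}(\beta^1_{13})^{-1}\beta^{g_2}_{13}=\beta^{g_3}_{13}$, so $\rho(g_1)\rho(g_2)=\rho(g_3)$. The second claim follows from the formula for $\beta^g_{12}$.
\end{proof}

\begin{theorem}[soundness]\label{sound}
If $\psi_\Pi$ fails in a game $(S,u)$, then $\Pi$ has a nontrivial solution in the group of permutations of a set of cardinality at most $|S|^2$.
\end{theorem}
\begin{proof}
Suppose that the solution in Lemma~\ref{solution} is trivial, so that $\beta^a_{12}=\beta^1_{12}$. By (D5), some $e\in E$ agrees with $o'$ on $K$ and with $o$ on $t,c^a_{12}$. By (D4), some $f\in E$ agrees with $e$ on $t,x_1,y_2$ and with $o$ on $c^1_{12}$. Then
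$$[f]_1=\beta^1_{12}([f]_2)=\beta^a_{12}([e]_2)=[e]_1.$$
Since $e$ and $f$ agree on $x_1$,
$$\kappa(f)=\lambda_1(e,f)=\lambda_1(e,e)=\kappa(e)\ni o'|_K.$$
By Lemma~\ref{transfer}, we have $o'|_K\in\kappa_{P,t}(f)$, where $P$ is the front of edge $(1,2,1)$. This contradicts~(\ref{failure}).
\end{proof}

\section{Completeness of the Encoding}\label{completeness}

We now fix a nontrivial solution $\rho$ of $\Pi$ in a group $H$ and build a game in which $\psi_\Pi$ fails. The game will be finite if $H$ is.

\subsection{From protocols to games}

We first trade homogeneity of the players for a condition on shifts.

\begin{definition}
A protocol is a nonempty local set $X\subseteq\prod_pS_p$ such that all but finitely many of the sets $S_p$ are singletons. It is finite if all $S_p$ are finite.
\end{definition}
The {\em shift} of an atom $A\parallel B$ by $v\in\Z^d$ is the atom $A+v\parallel B+v$.

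\begin{lemma}\label{game}
For each protocol $X$ there is a game $G$, finite if $X$ is finite, such that an atom holds in $G$ if and only if all its shifts hold in $X$.
\end{lemma}
\begin{proof}
Let $\Sigma=\prod_pS_p$. A profile $e\in\Sigma^{\Z^d}$ is the same thing as a family of {\em layers} $e^v\in\prod_pS_p$, one for each $v\in\Z^d$, given by $e^v_p=e_{p-v}(p)$. Knowing $e$ on $A$ amounts to knowing each $e^v$ on $A+v$. Let $Y$ be the set of profiles all of whose layers are in $X$. This set is local and invariant under translations. The layers are chosen independently, so an atom holds in $Y$ if and only if all its shifts hold in $X$.

It remains to find a game with $NE(G)=Y$. Its strategy set is the disjoint union of $\Sigma$ and $\Z_2^2$. A player is paid $1$ for an {\em approved} strategy and $0$ otherwise. Suppose first that the other players in her window use strategies from $\Sigma$, and that some elements of $\Sigma$ complete these to the restriction of a member of $Y$. Then these elements are the approved ones. In every other case, the only approved strategy is $(b,b'+1)$. Here $b$ is the second bit of her left neighbor and $b'$ is the first bit of her right neighbor along the first axis, and the bits of an element of $\Sigma$ are taken to be $0$.

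Some strategy is always approved, so the equilibria are the profiles in which everyone plays an approved strategy. If a player uses a pair $(b_1,b_2)$ in such a profile, then her right neighbor uses a pair with first bit $b_2$. This forces $b_2=b_2+1$, which is impossible. Thus, equilibria use only $\Sigma$, and $NE(G)=Y$ by locality.
\end{proof}

So we need a protocol that satisfies all shifts of all premises and does not satisfy the goal.

\subsection{Channels}

Consider a nonempty set of {\em outcomes}. A {\em variable} is a function on this set. A list of variables is {\em free} if every combination of values from their ranges occurs at some outcome.

A {\em channel} consists of a nonempty coalition, called its {\em support}, and a variable. We equip the range of the variable with the structure of an abelian group, which is possible for every nonempty set.

\begin{definition}
Given a finite family of channels, let $S_p$ be the product of the groups of the channels whose supports contain $p$. The components of a strategy are called shares. The family generates the set of all profiles for which there is an outcome such that the shares of every channel add up to the value of its variable.
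\end{definition}

A set of players {\em reads} a channel, and also its variable, if it contains the support.

\begin{lemma}[sharing]\label{sharing}
Let $X$ be generated by a family of channels, and let $A$ and $B$ be disjoint. Form the list whose first entry is the tuple of variables read by $A$, whose second entry is the tuple of variables read by $B$, and whose other entries are the variables of the remaining channels read by $A\cup B$. If this list is free, then $X\vDash A\parallel B$. In particular, $X\vDash A\parallel B$ in each of the following cases:
\begin{enumerate}
\item[{\rm(S1)}] the variables of the channels read by $A\cup B$ form a free list;
\item[{\rm(S2)}] the channels read by $A\cup B$ are all read by $A$, or are all read by $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $e,f\in X$. Give the players of $A$ their shares from $e$ and the players of $B$ their shares from $f$. This prescribes a value for each channel read by $A\cup B$. By the assumption, some outcome has all these values. Every other channel has a share outside $A\cup B$, which can be chosen to match that outcome.
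\end{proof}

\subsection{States}

Let $D$ be the set $H$ with two extra points $*$ and $*'$. Then $|D|\ge4$. The group $H$ acts on $D$ by left multiplication, fixing the extra points. Two permutations of $D$ {\em overlap} if they agree at some point and differ at some point.

\begin{definition}\label{state}
A state $\omega$ consists of points $\bx_i,\by_i\in D$ for the three vertices, permutations $\bc^g_{ij}$ of $D$ for the edges, and a permutation $\bt$ of $D$, such that
\begin{enumerate}
\item $\bc^g_{ij}\bx_j=\bx_i$ and $\bc^g_{ij}\by_j=\by_i$ for each edge,
\item $\bc^{g_1}_{12}\bc^{g_2}_{23}=\bc^{g_3}_{13}$ for each relation $g_1g_2=g_3$,
\item $\bt\by_2=\bx_1$, and $\bt$ overlaps $\bc^a_{12}$.
\end{enumerate}
The set of states is $\Omega$. The bit $\theta\in\Z_2$ of a state is $1$ if $\bx_1=\by_1$ and $0$ otherwise.
\end{definition}
By item 1, the bit $\theta$ is a function of each pair $(\bx_i,\by_i)$ and of each triple $(\bx_i,\bc^g_{ij},\by_j)$.

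\begin{lemma}\label{states}
The following lists of variables on $\Omega$ are free, for all values of the indices:
\begin{enumerate}
\item $\bx_i,\bc^g_{ij},\by_j$; \ also $\bc^g_{ij},\bx_l,\by_l$; \ also $\bc^g_{12},\bc^{g'}_{23},\by_3$;
\item $\bt,\by_2,\bc^1_{12}$;
\item the list whose two entries are the pair $(\bt,\bc^a_{12})$ and $\theta$;
\item any one component of the state together with $\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take any permutations $\alpha,\gamma$, and put $\bc^g_{12}=\alpha$, $\bc^g_{23}=\gamma$, and $\bc^g_{13}=\alpha\gamma$ for all $g$. Choose one of the points $\bx_i$ and one of the points $\by_j$ arbitrarily, and define the others by item 1 of Definition~\ref{state}. Call this a {\em flat} choice. It satisfies the first two items. To satisfy the third, take $\bt=\alpha\tau$, where $\tau$ is a transposition with $\tau\by_2=\bx_2$. If $\bx_2=\by_2$, this is a transposition of two other points. Part 1 follows.

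For part 3, let $\bt$ overlap $\alpha$. Make a flat choice with this $\alpha$ and with $\bx_1=\bt\by_2$. It has $\theta=1$ if $\bt$ and $\alpha$ agree at $\by_2$, and $\theta=0$ otherwise. Both can be arranged. Part 4 follows from parts 1 and 3.

For part 2, let $\bt$, $\by_2=y$, and $\bc^1_{12}=\alpha$ be given, and put $\pi=\alpha^{-1}\bt$. It is enough to find a solution $\eta$ of $\Pi$ in permutations of $D$ such that every $\eta(g)$ fixes $y$ and $\pi y$, and $\eta(a)$ overlaps $\pi$. Indeed, we then obtain a state by putting
$$\bc^g_{12}=\bc^g_{13}=\alpha\eta(g),\qquad\bc^g_{23}=\eta(g),$$
$$\bx_2=\bx_3=\pi y,\qquad\by_2=\by_3=y,\qquad\bx_1=\bt y,\qquad\by_1=\alpha y.$$

\noindent{\em Case I}: $\pi$ overlaps the identity. Let every $\eta(g)$ be the identity.

\noindent{\em Case II}: $\pi$ is the identity. Let $\eta$ be the action of $\rho$ on $D$, conjugated by a permutation that takes $*$ to $y$. Then $\eta(a)$ fixes $y$ and is not the identity.

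\noindent{\em Case III}: $\pi$ has no fixed point. Choose $z\notin\{y,\pi y,\pi^{-1}y\}$. The points $y,\pi y,z,\pi z$ are distinct. Let $\eta$ be the action of $\rho$, conjugated by a permutation that takes $*,*',\rho(1),\rho(a)$ to these four points in this order. Then $\eta(a)z=\pi z$, while $\eta(a)y=y\ne\pi y$.
\end{proof}

\subsection{Protocol on the line}

In this subsection and the next, $d=1$. Each front player of a data station is the support of a one-player channel, called a {\em gate}. The gates $x_i,y_i,t$ have variables $\bx_i,\by_i,\bt$. For $\epsilon=(i,j,g)$, the gates $x_\epsilon,c_\epsilon,y_\epsilon$ have variables $\bx_i,\bc^g_{ij},\by_j$. By Lemma~\ref{states}, the gate variables of any one data station $\sigma$ are free. Write $s_\sigma(\omega)$ for the tuple of their values.

The whole state has to pass through each data station, although the back of the station must reveal nothing about the gates. To arrange this, fix for each value $s$ of $s_\sigma$ a surjection
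$$\delta_{\sigma,s}:\Omega\to\{\omega\in\Omega : s_\sigma(\omega)=s\}.$$

\begin{definition}
An outcome consists of a state $\omega$, arbitrary keys $k_1,k_2\in\Z_2$, and, for each data station $\sigma$, a hint $h_\sigma\in\Omega$ such that $\delta_{\sigma,s_\sigma(\omega)}(h_\sigma)=\omega$. We put $k_3=k_1+k_2+\theta$.
\end{definition}
For each $\sigma$, the list $s_\sigma,h_\sigma,k_1,k_2$ is free, and $s_\sigma$ and $h_\sigma$ together determine $\omega$.

The {\em station channels} are given by the following table. Except for the gates, each has an entire front or an entire back as its support.

\begin{center}
\begin{tabular}{lll}
station & variable on the front & variable on the back\\ \hline
data station $\sigma$ & the gates & $(h_\sigma,\ k_1+k_2)$\\
$K_1$ & $k_1$ & no channel\\
$L$ & $\theta$ & $k_1+\theta$\\
$K_2$ & $k_2$ & $(k_1,\theta)$\\
$R$ & $\theta$ & $k_1+k_2$\\
$K_3$ & $k_3$ & no channel
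\end{tabular}
\end{center}

In addition, each cut $C_n$ with $-1003N<n<10^4N$ has a channel called its {\em carrier}. The support of the carrier is
$$\{n,\ n+w-1,\ n+w\}\ \mbox{ if } n\le N-2,\qquad C_n\ \mbox{ if } n\ge N-1.$$
If $C_n$ reads a channel of some station, then the variable of the carrier is the tuple of variables of those channels of the station that $C_n$ does not read. If there are none, the carrier is omitted. If $C_n$ reads no station channel, then the variable of the carrier is
$$
\begin{cases}
k_1 & \mbox{if } n<-1000N,\\
(k_1,\theta) & \mbox{if } -1000N<n<-10N,\\
(\omega,k_3) & \mbox{if } -10N<n<N,\\
k_3 & \mbox{if } N<n.
\end{cases}
$$
Let $X$ be the set generated by the station channels and the carriers.

The {\em message} of a cut is the list of variables that it reads. A cut reads no carrier except its own. Hence, up to grouping of entries, a nonempty message is either a row of the table or one of the four variables just displayed. In particular, {\em every message is free}.

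\begin{lemma}\label{protocol}
The set $X$ is a protocol. Every assignment of strategies to the players of one cut extends to a member of $X$.
\end{lemma}
\begin{proof}
Consider a profile that agrees on each window with a member of $X$. Its sums of shares give a value to each message, and the values of any two consecutive messages come from a common outcome.

The messages after those of station $K_2$ and before those of station $R$ each determine $(\omega,k_3)$. Thus, they all determine the same pair. The messages of one data station are consecutive, so they contain the same hint. The last message of station $K_2$ supplies keys $k_1,k_2$ consistent with $(\omega,k_3)$. These data form an outcome that gives the right values to all messages mentioned so far. Moving outwards in either direction, each further message is a function of the preceding one. So it has the right value too, and the profile is in $X$.

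The second claim holds because the message is free and every channel not read by the cut has a share outside it.
\end{proof}

\begin{lemma}\label{unshifted}
Protocol $X$ satisfies all premises and does not satisfy the goal.
\end{lemma}
\begin{proof}
The players of a premise read no carrier, and each channel that they read is read by one side. We apply Lemma~\ref{sharing}.

In (T1), the left side reads functions of $\omega$ and the right side reads functions of $k_1,k_2$. In (T2), the left side reads $\theta$ and the right side reads functions of $k_2,k_3$, because $k_1+\theta=k_2+k_3$. The list $\theta,k_2,k_3$ is free. In (T3), for station $\sigma$, the left side reads functions of $s_\sigma$ and the right side reads functions of $h_\sigma,k_1,k_2$.

Atoms (D1)--(D3) follow from part 1 of Lemma~\ref{states}. Here we use that $\bx_j$ is determined by $\bx_i,\bc^g_{ij}$, that $\by_i$ is determined by $\bc^g_{ij},\by_j$, and that the third permutation in (D3) is the product of the first two. Atom (D4) follows from part 2, because $\bx_1=\bt\by_2$. Atom (D5) follows from part 3.

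Finally, some outcome has $k_1+k_2+k_3=0$, and by part 2 some outcome has $\bt=\bc^1_{12}$. No outcome has both, since the second equality gives $\bx_1=\bt\by_2=\by_1$, that is, $\theta=1$. Thus, the goal fails.
\end{proof}

\subsection{Shifts of the premises}

Fix a premise $A\parallel B$ and an integer $v\ne0$. A {\em piece} is a nonempty set of the form $((A\cup B)\cap C_p)+v$, where $p$ is the position of a station. Different pieces are at distance at least $9w$. So each channel read by $(A\cup B)+v$ is read by a single piece. Since messages are free, (S1) applies whenever at most one piece reads anything.

Call a set {\em narrow} if it is contained in a translate of $\{0,1,w\}$. All fronts except $R$ and $K_3$ are narrow.

\begin{lemma}\label{pieces}
\begin{enumerate}
\item No narrow set and no translate of $K_3$ reads a carrier or the front $R$.
\item If $|v|>w$, then at most one piece meets the cut of a station. If $|v|\le w$, then a piece meets the cut of no station other than its own.
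\item The sets $K_1+v$, $L+v$, and $K_2+v$ read no channel of stations $K_1$ and $L$. They read nothing at all unless $v>9N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 holds because, for $w\ge3$, neither $\{0,1,w\}$ nor $\{0,1,2\}$ contains a translate of $\{0,w-1,w\}$.

For part 2, note that all positions are multiples of $10w$, which gives the second sentence. Next, all positive differences between positions are distinct. Among the data stations and $R$, they are distinct multiples of differences of powers of two, and are less than $N$. The differences between these stations and $K_2,L,K_1,K_3$ lie in the respective intervals
$$(10N,11N],\quad(1000N,1001N],\quad(1003N,1004N],\quad[9999N,10^4N).$$
The remaining six are $3N$, $990N$, $993N$, $10010N$, $11000N$, and $11003N$. Now let $|v|>w$, and let the pieces from positions $p$ and $q$ meet the stations at $p'$ and $q'$. Then $p'-p$ and $q'-q$ are multiples of $10w$ within $w$ of $v$. So they are equal and nonzero, which gives $p=q$.

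For part 3, the channels of stations $K_1$ and $L$ have as supports a pair at distance $w-1$, a pair at distance $w$, and a set with two adjacent players. None of them lies in $K_1+v$, $L+v$, or $K_2+v$. The single player $K_2+v$ also reads nothing at station $K_2$. Reading any other station channel requires $v>9N$.
\end{proof}

\begin{lemma}\label{narrow}
Let $U$ be a narrow set that reads no channel of stations $K_1$ and $L$, and let $z$ be the list of variables that it reads.
\begin{enumerate}
\item The list $z,k_3$ is free.
\item If $U$ reads at most one gate, then the list $z,k_1,\theta$ is free.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $U$ reads channels of at most one station. It reads no support with three consecutive players, and part 1 of Lemma~\ref{pieces} applies. Thus, it reads nothing at station $K_3$, at most $k_2$ at station $K_2$, and at most $k_1+k_2$ at station $R$. In these cases both claims hold because $k_1,k_2,\theta$ is free. If $U$ reads only gates, they hold by part 4 of Lemma~\ref{states} and because $k_1,k_2$ are chosen independently of the state.

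Otherwise, $U$ reads the back of a data station $\sigma$. Then $w=3$, and $\sigma$ is a vertex or an edge. The offsets of $U$ include $2$, so they lie in $\{-1,0,2\}$, $\{1,2,4\}$, or $\{2,3,5\}$. Hence, $U$ reads at most one gate. The list $s_\sigma,h_\sigma,k_1,k_2$ is free, and $\theta$ is a function of $s_\sigma$. By part 4 of Lemma~\ref{states}, any one gate variable of $\sigma$ together with $h_\sigma,k_1+k_2,k_1,\theta$ is therefore free. Both claims follow.
\end{proof}

\begin{lemma}\label{data shifts}
The shift of each data atom by $v$ holds in $X$.
\end{lemma}
\begin{proof}
No piece reads a carrier. So if $|v|>w$, at most one piece reads anything, by Lemma~\ref{pieces}.

Let $|v|\le w$. The pieces from $K_1,K_2,K_3$ and from the terminal station read nothing. If $|v|<w$, the pieces from vertex stations read nothing either. In (D3), all pieces from edge stations are on the same side, so (S2) applies. Every other data atom has just one such piece, so (S1) applies.

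If $v=w$, only the shifted $x$-players read anything. If $v=-w$, only the shifted $y$-players do. In every data atom, all $x$-players are on one side and all $y$-players are on one side. Thus, (S2) applies.
\end{proof}

\begin{lemma}\label{transfer shifts}
The shift of each transfer atom by $v$ holds in $X$.
\end{lemma}
\begin{proof}
We use Lemma~\ref{pieces} throughout. One piece is a whole cut, which we call {\em the cut}.

\smallskip\noindent{\em Atom} (T3). The other pieces are $K_1+v$, $L+v$, and $K_2+v$. If they read nothing, we are done. Otherwise, $v>9N$ and exactly one of them reads something. The cut then reads at most $k_3$. By part 1 of Lemma~\ref{narrow}, (S1) applies.

\smallskip\noindent{\em Atom} (T1). The cut is $C_{N+v}$. It reads a channel of station $R$ exactly when $v\in\{-2,-1,1\}$.

\noindent{\em Case I}: $v\le-3$. The pieces $K_1+v$ and $K_2+v$ read nothing. If the cut reads a station channel, then this station is not $R$. So $|v|>w$, and no other piece reads anything. Otherwise, the cut reads at most its carrier, whose support is $R+v$. Then everything is read by the left side, and (S2) applies.

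\noindent{\em Case II}: $v\ge2$. The cut reads at most $k_3$. At most one other piece reads anything; for $v\le w$, this can only be $P+v$. That piece is narrow and reads no channel of stations $K_1$ and $L$. By part 1 of Lemma~\ref{narrow}, (S1) applies.

\noindent{\em Case III}: $v\in\{-2,-1,1\}$. The cut reads $k_1+k_2$ on $\bar R$ and reads $\theta$ on its carrier. Among the other pieces, only $P+v$ can read anything. It reads at most one gate, since the differences $1$, $w-1$, and $w$ are distinct.

If $w>3$, then $P+v$ reads no back. A gate variable, $\theta$, and $k_1+k_2$ are free, so (S1) applies.

If $w=3$, then $\bar R$ is a single player. She is in the cut but not in $\bar R+v$, so she is in $R+v$. Thus, the left side reads every channel in question, except possibly the carrier. For $v=-2$ it reads the carrier too, and (S2) applies. For $v=\pm1$, the carrier is read by neither side alone, and the right side reads nothing. The left side reads a function of one gate variable, the hint of the same station, and $k_1+k_2$. As shown at the end of the proof of Lemma~\ref{narrow}, these are free together with $\theta$. So Lemma~\ref{sharing} applies.

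\smallskip\noindent{\em Atom} (T2). The cut is $C_{-1000N+v}$. The other pieces are $K_2+v$, $R+v$, and $K_3+v$.

\noindent{\em Case I}: $v\ge-1$. The piece $K_3+v$ reads nothing. The piece $R+v$ reads no carrier, because the carriers from position $N-1$ on have more than three players. It also contains no three consecutive players. Hence, it reads at most the back $\bar R$, and only if $w=3$ and $v=\pm1$. The piece $K_2+v$ reads at most one channel, and only if $9N<v<12N$.

So, apart from the cut, at most one channel is read, and its support is a single player. When this happens, the message of the cut is the pair $(k_1,\theta)$ or the list $\theta,k_1+\theta$. By part 2 of Lemma~\ref{narrow}, applied to that player, (S1) applies.

\noindent{\em Case II}: $v\le-2$. The piece $K_2+v$ reads nothing. If $K_3+v$ reads something, then $v<-9000N$, and all other pieces lie to the left of all supports. Otherwise, only the cut and $R+v$ can read anything. The cut reads at most $k_1$, and only if $v\ge-3N$. In that case $R+v$ lies in a cut $C_n$ with $-2N\le n\le N-2$. The message of $C_n$ is a function of $\omega$, $k_3$, and the hints. Key $k_1$ can be chosen independently of these, so (S1) applies.
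\end{proof}

\subsection{Protocol in higher dimensions}

\begin{lemma}\label{plane}
If $d\ge2$, there is a protocol $X^*$, finite if $H$ is finite, that satisfies all shifts of all premises and does not satisfy the goal.
\end{lemma}
\begin{proof}
Let $X\subseteq\prod_nS_n$ be the protocol built above for the line of range two. Each $S_n$ is an abelian group. An outcome now consists of a profile $e\in X$ and elements $z_{n,l}$, for $n\in\Z$ and $0\le l\le7$, subject only to
$$z_{n,2q}+z_{n,2q+1}=e_{n+q}\quad\mbox{in } S_{n+q}\qquad(0\le q\le3).$$

{\em Channels.} For each $n$ we lay out a {\em block} of eight {\em wires}. Wire $l$ is a sequence of channels, all with variable $z_{n,l}$. Put $b(i)=\min(2^l,130-|i|)$. For $-130\le i<130$ with $i\notin\{-1,0\}$, the wire has a channel with support
$$\{\langle260n+i,\ b(i+1)\rangle,\ \langle260n+i+1,\ b(i)\rangle\}.$$
In place of the two omitted values of $i$, it has one channel with the one-player support $\langle260n,2^l\rangle$, called a {\em port}. Blocks with $|n|>2\cdot10^4N$ have only trivial groups and are omitted. All supports then lie in the cube $Z=[-\Lambda/10,\Lambda/10]^d$. Let $X^*$ be the generated set.

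{\em Locality.} Two consecutive channels of a wire lie in the window of a player $\langle260n+i,b(i)\rangle$. So windows force the sums along each wire to be equal. The window of $\langle260n+130,0\rangle$ contains the last channels of all wires of block $n$ and the first channels of all wires of block $n+1$. It forces the two blocks to give the same values to $e_{n+1},e_{n+2},e_{n+3}$, and it forces $e_n,\dots,e_{n+4}$ to agree with a member of $X$. Since $X$ is local, so is $X^*$.

{\em Goal.} The players of the goal are ports, and their sums in pairs are the strategies in $e$ of the players of the goal on the line. So the goal fails by Lemma~\ref{unshifted}.

{\em Shifts.} Consider the shift of a premise by $v\in\Z^d$. If its left side misses $Z$, it holds trivially. Otherwise, $\|v\|_\infty\le\Lambda/5$. If the premise has a wall, the shifted wall then meets $Z$ in the intersection of $Z$ with a slab of $2r$ consecutive values of the first coordinate. This slab contains exactly two adjacent columns of players $\langle i,j\rangle$. So it reads one channel from each wire of a single block, or nothing. The players from each other station lie in one column, and different stations are at least $30$ blocks apart.

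\noindent{\em Case I}: $v=\langle260n,0\rangle$ for some $n$. Only ports are read. If $A\parallel B$ is the corresponding premise on the line, the two sides read the summands of $e$ on $A+n$ and on $B+n$. By Lemmas~\ref{unshifted}, \ref{data shifts}, and~\ref{transfer shifts}, we have $X\vDash A+n\parallel B+n$. The summands are otherwise unconstrained, so Lemma~\ref{sharing} applies.

\noindent{\em Case II}: $v$ is not of this form. The nonzero differences $2^l-2^{l'}$ are distinct. Hence, the shifted players of each station other than that of the wall read at most one channel, which is a port. These ports lie in different blocks, none of them the block read by the wall. By Lemma~\ref{protocol}, the eight variables of any one block are free. One variable from each other block can then be set arbitrarily by adjusting its partner. Thus, (S1) applies.
\end{proof}

\subsection{Final steps}

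\begin{theorem}[encoding]\label{reduction}
Let $(d,r)\ne(1,1)$. Formula $\psi_\Pi$ fails in some game if and only if $\Pi$ has a nontrivial solution in some group. It fails in some finite game if and only if $\Pi$ has a nontrivial solution in some finite group.
\end{theorem}
\begin{proof}
$(\Rightarrow)$ This is Theorem~\ref{sound}.

\noindent$(\Leftarrow)$ For $d=1$, apply Lemma~\ref{game} to $X$, using Lemmas~\ref{protocol}, \ref{unshifted}, \ref{data shifts}, and~\ref{transfer shifts}. For $d\ge2$, apply it to $X^*$, using Lemma~\ref{plane}. If $H$ is finite, so are $\Omega$ and the groups of all channels.
\end{proof}

We need three facts from group theory.
\begin{enumerate}
\item[(G1)] There is a finitely presented group for which the set of words that are trivial in every finite quotient is not recursively enumerable. This is due to Slobodskoi~\cite{s81}; see \cite[Theorem 2.1]{bw15}.
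\item[(G2)] There is a finitely presented group with an undecidable word problem (Novikov~\cite{n55}, Boone~\cite{b59}).
\item[(G3)] Some finitely presented group has a nontrivial element that is trivial in every finite quotient~\cite{bs62}.
\end{enumerate}

\begin{theorem}[main]\label{main}
Consider cellular games of a fixed dimension $d$ and a fixed range $r$, where $(d,r)\ne(1,1)$.
\begin{enumerate}
\item The set of formulas true in all finite games is not recursively enumerable.
\item The set of formulas true in all games is undecidable.
\item Some formula is true in all finite games but not in all games.
\item There is no computable function $b$ such that each formula $\phi$ that fails in a finite game fails in a game with at most $b(\phi)$ strategies.
\end{enumerate}
All four statements hold already for implications from a conjunction of atoms to an atom.
\end{theorem}
\begin{proof}
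A finite group presentation and a word can be effectively turned into a presentation $\Pi$ in our sense. Add letters for the identity, for the inverses of the generators, and for all prefixes of the relators and of the word, together with the relations that define them. For the letter $g$ of each relator, add $g1=1$. For the letter $g$ of the word, add $g1=a$. The solutions of $\Pi$ in $H$ then correspond to the homomorphisms from the presented group to $H$, and $\rho(a)$ is the image of the word.

By Theorem~\ref{reduction}, formula $\psi_\Pi$ is true in all games exactly when the word is trivial. It is true in all finite games exactly when the word is trivial in every finite quotient. So parts 1--3 follow from (G1)--(G3).

Suppose that a function $b$ as in part 4 exists. By Theorems~\ref{sound} and~\ref{reduction}, presentation $\Pi$ has a nontrivial solution in a finite group exactly when it has one in the symmetric group of degree $b(\psi_\Pi)^2$. The latter is decidable, which contradicts (G1).
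\end{proof}

Games and formulas on the torus $\Z_n^d$, where $n>2r$, are defined as in Section~\ref{syntax}, with coordinates taken modulo $n$. For $d=1$ these are the circular games.

\begin{theorem}\label{torus}
Let $(d,r)\ne(1,1)$. The set of pairs $(n,\phi)$ such that $\phi$ is true in all finite games of range $r$ on $\Z_n^d$ is not recursively enumerable.
\end{theorem}
\begin{proof}
Let $\Lambda=10^8rN$ and $n=10\Lambda$, and read $\psi_\Pi$ modulo $n$. If $d=1$, first add the cut $C_{-\Lambda}$ to the right side of each transfer atom, as part of the back. The separations used in Lemma~\ref{transfer} then hold on the torus, and so does Theorem~\ref{sound}.

For the converse, all supports of our protocol lie in $Z=[-\Lambda/10,\Lambda/10]^d$, so it is also a protocol on the torus. A shifted premise whose left side misses $Z$ holds trivially. Every other shift has a representative with $\|v\|_\infty\le\Lambda/5$, and its two sides meet $Z$ in the same players as they do for the original premise in $\Z^d$. Thus, all shifts of the premises hold and the goal fails. The proof of Lemma~\ref{game} applies to the torus without change. Now use (G1) as before.
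\end{proof}

\section{Conclusion}\label{conclusion}

Interchangeability has a simple logic for coalitions in arbitrary games, and a simple logic for single players on a line. We have shown that for coalitions in finite cellular games of dimension or range at least two it has no recursive axiomatization. By the proof of Lemma~\ref{game}, the equilibrium sets of finite games are exactly the shifts of finite type defined by our window. So the same theorem describes unconditional independence between finite sets of sites in such shifts.

The nearest-neighbor line and circle remain open. Our edge stations need three gates and a back in one cut, and for $d=r=1$ a cut has only two players. We also leave open whether, in dimension at least two, the formulas true in all games with arbitrary strategy sets are recursively enumerable.

\end{document}
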